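\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fl}{\mathrm{fl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\umach}{\mathbf{u}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}
\title{Exact symmetry preservation in phase-field simulations:
a short proof that treats rounding as an odd nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Fourier simulation of the Allen--Cahn equation can lose the symmetry of its
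data through rounding alone. Li and Liu showed that storing the symmetry
channels separately prevents this: channels that start at zero stay exactly
zero in IEEE arithmetic. We give a simpler proof of their theorem, for the
same schemes, symmetries and odd nonlinearities. On a finite grid every odd
function acts as an odd polynomial, and rounding to nearest is an odd
function. A subspace closed under triple products is therefore closed under
rounding. This observation replaces the floating-point analysis of the
Walsh--Hadamard transform in the original proof. We also derive both halves of
their logarithmic breakdown law for standard schemes, with the original
constants, from one estimate.
\end{abstract}

\begin{keyword}
Allen--Cahn equation \sep symmetry preservation \sep rounding errors \sep
isotypic decomposition \sep Walsh--Hadamard transform
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

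Odd data for the periodic Allen--Cahn equation
\begin{equation}\label{eq:AC}
 \partial_tu=\kappa^2\Delta u-\gamma f(u),\qquad f(u)=u^3-u,\qquad
 x\in[-\pi,\pi)^d,
\end{equation}
give odd solutions, yet a computed solution may end at the constant $1$ or
$-1$. Li, Quan, Tang and Yang~\cite{LQTY1,LQTY2} traced this to round-off and
suppressed it with a Fourier filter. Li and Liu~\cite{LL} dispensed with the
filter by evolving the $2^d$ symmetry components, or \emph{channels}, of $u$ in
separate arrays. Their main theorem~\cite[Theorem~4.2]{LL} states that the
channels forbidden by the symmetry then remain exact floating-point zeros.

That theorem concerns a class of schemes with arbitrary odd nonlinearities,
and its proof has two parts. For the cubic, a case analysis finds a zero
factor in each forbidden term. For other nonlinearities the channels are mixed
and separated again, so rounded nonzero numbers have to cancel exactly. This
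harder part is handled in~\cite[Proposition~4.4 and Appendix~B]{LL}, by
following each symmetry through every stage of two rounded Walsh--Hadamard
transforms.

\paragraph{The idea in one line}
Rounding is one more odd nonlinearity. A grid function $v$ takes finitely many
values, so there are coefficients, depending on $v$, with
\begin{equation}\label{eq:idea}
 \fl(v)=\alpha_1v+\alpha_3v^3+\dots+\alpha_{2m+1}v^{2m+1}.
\end{equation}
The symmetric functions form a linear space closed under triple products. If
it contains $v$, it contains the right-hand side of~\eqref{eq:idea}. Hence a
computation that rounds whole symmetric grid functions never leaves this
space.

\paragraph{Main contributions}
The schemes and both theorems below are due to Li and Liu. We contribute the
proofs, which use no result of~\cite{LL}.
\begin{enumerate}
\item \textbf{Exact invariance from one closure property:}
Lemma~\ref{lem:odd} gives the general odd case of Theorem~\ref{thm:exact}
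without intertwining identities for the rounded transforms and without
reference to a symmetry subgroup. For the cubic we keep the zero-factor
observation of~\cite{LL} and reduce the case analysis to one inclusion of sets.
\item \textbf{The breakdown law from one estimate:}
Theorem~\ref{thm:breakdown}, which is~\cite[Theorem~3.1]{LL}, follows from one
induction. The original proof uses two inductions and a further estimate of a
projected remainder.
\end{enumerate}

\noindent The tools are classical. Subspaces invariant under odd componentwise
maps appear in network dynamics as synchrony and anti-synchrony
subspaces~\cite{NSS}. Passing from triple products to all odd functions is a
finite version of the odd functional calculus in Jordan triple
systems~\cite{Kaup}. Fast transforms are commonly read as successive isotypic
projections; see~\cite{MOR}. Bitwise symmetry has been obtained in
compressible flow solvers by a careful ordering of
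operations~\cite{FAA,WTX}. The comparison with a linear solution that we use
for the breakdown law is the usual route from linear to nonlinear instability,
as in~\cite{GS}.

Section~\ref{sec:setting} fixes notation and proves the closure property.
Section~\ref{sec:fp} states the breakdown law, whose proof is in
\ref{app:breakdown}. Section~\ref{sec:iso}, which depends only on
Section~\ref{sec:setting}, describes the schemes and proves the main theorem.
Section~\ref{sec:concl} gives conclusions.

%======================================================================
\section{Setting and exact-arithmetic invariance}\label{sec:setting}

\subsection{Channels and symmetric subspaces}
Let $\mathcal G$ be a uniform periodic grid with $N^d$ points, $N$ even. Let
$A\cong\Z_2^d$ be generated by commuting involutions $\rho_1,\dots,\rho_d$ of
$\mathcal G$. As in~\cite{LL}, these are either the coordinate reflections
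about a grid point or half-grid point ($A=A_{\mathrm R}$, Type~I or~II), or
the translations by $\pi$ along the axes ($A=\mathcal T_2$, with $4\mid N$).
Write $g=\rho_1^{g_1}\cdots\rho_d^{g_d}$ for the elements of $A$. Every real
grid function is the sum of its \emph{channels},
\begin{equation}\label{eq:channels}
 u=\sum_{\sigma\in\Z_2^d}u_\sigma,\qquad
 u_\sigma=2^{-d}\sum_{g\in A}(-1)^{\sigma\cdot g}\,u\circ g,\qquad
 u_\sigma\circ\rho_i=(-1)^{\sigma_i}u_\sigma .
\end{equation}
Put $\supp u=\{\sigma:u_\sigma\ne0\}$, and for $\Sigma\subset\Z_2^d$ put
$V_\Sigma=\{u:\supp u\subset\Sigma\}$. This is a linear space, invariant under
each map $u\mapsto u\circ\rho_i$. Parities add under multiplication, so, with
$\oplus$ denoting addition in $\Z_2^d$,
\begin{equation}\label{eq:product}
 (vw)_\sigma=\sum_{a\oplus b=\sigma}v_aw_b,\qquad\text{and hence}\qquad
 \supp(vw)\subset\supp v\oplus\supp w .
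\end{equation}

We call $\Sigma$ \emph{closed} if
$\Sigma\oplus\Sigma\oplus\Sigma\subset\Sigma$. Every symmetry class
$\{u:u\circ g=su\text{ for all }(g,s)\in H\}$, with $H\le A\times\{\pm1\}$,
equals $V_\Sigma$ for the set
$\Sigma=\{\sigma:(-1)^{\sigma\cdot g}=s\text{ for all }(g,s)\in H\}$, which is
closed because $s^3=s$. The \emph{transverse part} of $u$ is
$u_\perp=\sum_{\sigma\notin\Sigma}u_\sigma$, and its \emph{defect} is
$D(u)=\max_{\sigma\notin\Sigma}\|u_\sigma\|$. All norms are maximum norms or
the induced operator norms.

\subsection{Discretizations and odd maps}
\begin{definition}[the class $\mathfrak I$ of~\cite{LL}]\label{def:class}
A time step $\Phi_\tau\in\mathfrak I$ is built from finitely many radial
Fourier multipliers, odd pointwise maps $u\mapsto F(u)$, their
Jacobian--vector actions $(u,v)\mapsto F'(u)v$, and linear combinations. It
may use several stages and earlier time levels. Scalar coefficients and
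stopping tests may depend on the iterates through quantities invariant under
$A\times\{\pm1\}$.
\end{definition}

The next lemma assumes no regularity of $\varphi$, which is what will let us
apply it to rounding.

\begin{lemma}[closure under odd maps]\label{lem:odd}
Let $\Sigma$ be closed, let $v_1,\dots,v_k\in V_\Sigma$, and let
$\varphi:\R^k\to\R$ satisfy $\varphi(-y)=-\varphi(y)$. Then
$\varphi(v_1,\dots,v_k)\in V_\Sigma$.
\end{lemma}
\begin{proof}
Interpolate $\varphi$ by a polynomial $P$ at the finitely many points
$\pm(v_1(x),\dots,v_k(x))$, $x\in\mathcal G$. The odd part $(P(y)-P(-y))/2$
also interpolates $\varphi$ there. So $\varphi(v_1,\dots,v_k)$ is a linear
combination of products of an odd number of elements of $V_\Sigma$. These
products lie in $V_\Sigma$ by~\eqref{eq:product}, since $\Sigma$ is closed.
\end{proof}

An odd function defined only on a symmetric subset of $\R^k$ is covered by
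extending it by zero. Radial multipliers commute with the $\rho_i$, so the
lemma already shows that every $\Phi_\tau\in\mathfrak I$ preserves $V_\Sigma$
in exact arithmetic.

%======================================================================
\section{How standard schemes lose symmetry: the breakdown law}\label{sec:fp}

\subsection{The transverse recurrence}
We use the error model of~\cite[Section~3]{LL}, with unit roundoff $\umach$.
Let $u_n^\ast\in V_\Sigma$ be an exact discrete trajectory. Write the computed
one as $u_n=u_n^\ast+w_n+e_n$, where $w_n\in V_\Sigma$ and $e_n=(u_n)_\perp$.
The transverse part of $\Phi_\tau$ vanishes on $V_\Sigma$. With bounded second
derivatives, Taylor's formula therefore gives
\begin{equation}\label{eq:rec}
 e_{n+1}=J_n^\perp e_n+r_n+q_n,\qquad
 \|q_n\|\le C_q\big(\|w_n\|+\|e_n\|\big)\|e_n\| .
\end{equation}
Here $J_n^\perp$ is the transverse block of the derivative of $\Phi_\tau$ at
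$u_n^\ast$, and $r_n$ is the transverse rounding error of the step.

\subsection{The breakdown time}
All constants in the following statement are positive and independent of
$\umach$.

\begin{theorem}[breakdown law; {\cite[Theorem~3.1]{LL}}]\label{thm:breakdown}
Let $\mu=\ee^{\lambda_\perp\tau}>1$. Suppose that \eqref{eq:rec} holds with
$e_0=0$ and that, for $0\le m\le n$,
\[
 \|J_{n-1}^\perp\cdots J_m^\perp\|\le K\mu^{n-m},\qquad
 \|w_n\|\le C_wn\umach,\qquad \|r_n\|\le C\umach .
\]
Put $\gamma_\tau=1-\mu^{-1}$ and $K_1=2KC/\gamma_\tau$, and let $\eta>0$
satisfy $2^dKC_q\eta/\gamma_\tau\le\frac14$. The following hold once $\umach$
is small enough.
\begin{enumerate}
\item[(i)] If $n\tau\le\lambda_\perp^{-1}\log(\eta/(K_1\umach))$, then
$D(u_n)\le K_1\umach\mu^n\le\eta$.
\item[(ii)] Suppose also that $J_n^\perp$ is independent of $n$, that $\mu$ is
its simple dominant eigenvalue with spectral projector $P_\mu$, and that
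\begin{equation}\label{eq:seed}
 \Big\|\sum_{m<n}\mu^{-m-1}P_\mu r_m\Big\|\ge c_0\umach\qquad(n\ge n_0).
\end{equation}
If $\eta$ is small enough in terms of $c_0$ and the other constants, then
$D(u_n)>\eta$ for some $n$ with
$n\tau\le\lambda_\perp^{-1}\log\big(2^{d+1}\|P_\mu\|\eta/(c_0\umach)\big)+\tau$.
\end{enumerate}
Thus, in case \textup{(ii)}, the first time at which the defect reaches
$\eta$, or exceeds it, is $T_\ast=\lambda_\perp^{-1}\log(1/\umach)+O(1)$.
\end{theorem}

In \ref{app:breakdown} both parts are read off from one bound on the distance
between $e_n$ and the solution of~\eqref{eq:rec} with $q_n$ omitted.

%======================================================================
\section{Isotypic spectral schemes and exact invariance}\label{sec:iso}

\subsection{The channel implementation}\label{sec:impl}
We recall~\cite[Algorithm~1]{LL}. Each channel is held in its own array, as
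spectral coefficients or as values on a fundamental grid $\mathcal G_0$ for
$A$. (For Type~I reflections, a channel odd under $\rho_i$ is zero by
definition at the points fixed by $\rho_i$.) There are three kinds of
operation.
\begin{enumerate}
\item[(a)] \emph{Linear operations.} Transforms, multipliers and linear
combinations act on each channel separately, by additions and multiplications
by scalars.
\item[(b)] \emph{Channel products.} The cubic $(uu)u$, or $(uu)v$ in a
Jacobian action, is computed by using the sum in~\eqref{eq:product} twice.
\item[(c)] \emph{Orbit evaluation} of a general odd $F$. At each
$x\in\mathcal G_0$ one starts from the $2^d$ numbers $u_\sigma(x)$. A
\emph{stage} in direction $i$ applies a butterfly to every pair $(p,q)$ of
entries whose indices differ only in bit $i$. One performs a synthesis stage
$(p,q)\mapsto(p+q,p-q)$ in each direction, applies a floating-point routine
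$\widetilde F$ for $F$ to every entry, and performs an analysis stage
$(p,q)\mapsto((p+q)/2,(p-q)/2)$ in each direction. For a Jacobian action both
$u$ and $v$ are synthesized, and $\widetilde F$ takes the pair as its
argument.
\end{enumerate}

\subsection{Butterflies as operations on grid functions}\label{sec:unfold}
A function that is even or odd under each $\rho_i$, $i\in I$, is determined by
its values at the points $gx$ with $x\in\mathcal G_0$ and $g_i=0$ for
$i\in I$. Call these its \emph{stored values}; all its other values are copies
of them up to sign. The two kinds of stage in (c) compute the stored values of
\begin{equation}\label{eq:mergesplit}
 \text{synthesis:}\quad (v_+,v_-)\mapsto v_++v_-,\qquad\qquad
 \text{analysis:}\quad w\mapsto\tfrac12(w\pm w\circ\rho_i),
\end{equation}
where $v_\pm\circ\rho_i=\pm v_\pm$. Indeed, if $p=v_+(y)$ and $q=v_-(y)$, then
$v_++v_-$ equals $p+q$ at $y$ and $p-q$ at $\rho_iy$. If $p=w(y)$ and
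$q=w(\rho_iy)$, then $\frac12(w\pm w\circ\rho_i)$ equals $(p\pm q)/2$ at $y$.
Synthesis removes $i$ from $I$, analysis adds it, and both retain the parities
in the other directions of $I$. So (c) adds the channels in pairs until one
function is left, applies $\widetilde F$, and splits the result into $2^d$
functions, the one with index $\sigma$ belonging to $V_{\{\sigma\}}$.

\subsection{The main theorem}
We identify $+0$ with $-0$.

\begin{theorem}[exact invariance; {\cite[Theorem~4.2 and Proposition~4.4]{LL}}]
\label{thm:exact}
Let $A$ be $A_{\mathrm R}$ or $\mathcal T_2$, and let $\Sigma$ be closed. Run
any $\Phi_\tau\in\mathfrak I$ as in Section~\ref{sec:impl} in IEEE-754
arithmetic, and suppose that no overflow or NaN occurs. If orbit evaluation is
used, suppose that the rounding map $\fl$ is odd, as it is for rounding to
nearest, that $\widetilde F(-y)=-\widetilde F(y)$, and that the arguments of
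$\widetilde F$ stay in its domain.

If the channels $\sigma\notin\Sigma$ of the starting values are exactly zero,
then so are those of every computed iterate $u_n$. Hence $D(u_n)=0$ for all
$n$, whatever the step size, grid size, integrator and transform algorithm.
\end{theorem}

\begin{proof}
By induction on the operations executed, it suffices to show that each one
takes inputs in $V_\Sigma$ to an output in $V_\Sigma$. The values of scalar
coefficients and the outcomes of stopping tests play no role.

(a) Additions and multiplications by finite scalars send zero arrays to zero
arrays.

(b) A computed sum of products is nonzero only if some term has two nonzero
factors. So the inclusion in~\eqref{eq:product} holds for computed products,
and $\supp((uu)v)\subset\Sigma\oplus\Sigma\oplus\Sigma\subset\Sigma$.

(c) Since $\fl$ is odd, the grid function $\fl(v)$ has the same parities as
$v$, and rounding the stored values of $v$ produces the stored values of
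$\fl(v)$. The computation is therefore a sequence of operations on grid
functions: the linear combinations and compositions with $\rho_i$
in~\eqref{eq:mergesplit}, and the odd maps $\fl$ and $\widetilde F$. All of
these preserve $V_\Sigma$, the last two by Lemma~\ref{lem:odd}. Every input
channel lies in $V_\Sigma$, so every output channel does. An output channel
with index $\sigma\notin\Sigma$ thus lies in
$V_\Sigma\cap V_{\{\sigma\}}=\{0\}$.
\end{proof}

\begin{remark}[rounding modes]
Steps (a) and (b) hold in every rounding mode, in any summation order, and
with fused multiply--add. For (c), Li and Liu work with rounding to
nearest~\cite[Appendix~B]{LL}, and some such hypothesis is necessary. Take
$d=2$, $\Sigma=\{(1,0),(0,1)\}$, $\widetilde F(y)=y$, $u_{(1,0)}(x)=1$ and
$u_{(0,1)}(x)=2^{-60}$. Use the stage order $1,2$ and round upward in double
precision. Synthesis returns $1+2^{-52}$, $-1+2^{-53}$, $1$, $-1$ at
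$g=(0,0),(1,0),(0,1),(1,1)$. Analysis then puts $3\cdot2^{-55}$ in the
forbidden channel $(0,0)$.
\end{remark}

\begin{remark}[the standard FFT]
The argument does not apply to a general full-grid FFT. Its intermediate
arrays are partial sums with twiddle factors, and rounding them need not
amount to rounding the values of functions in $V_\Sigma$.
\end{remark}

\subsection{Comparison with the original proofs}
Table~\ref{tab:compare} lists the arguments that have been replaced.

\begin{table}[ht]
\centering\small
\caption{Steps in the proofs of~\cite{LL} and their replacements.}
\label{tab:compare}
\begin{tabular}{p{0.16\textwidth}p{0.46\textwidth}p{0.28\textwidth}}
\toprule
case & Li and Liu & this paper\\
\midrule
cubic & two cases for each term, one settled by contradiction &
the inclusion in~\eqref{eq:product}\\[3pt]
general odd $F$ & two intertwining identities for rounded transforms, each
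proved through a chain of $d+1$ signed permutations; then a group element
separating each forbidden channel &
Lemma~\ref{lem:odd} applied to $\fl$ and $\widetilde F$, together
with~\eqref{eq:mergesplit}\\[3pt]
breakdown law & two weighted inductions, a projected remainder estimate and a
contradiction argument & the estimate~\eqref{eq:one}\\
\bottomrule
\end{tabular}
\end{table}

%======================================================================
\section{Conclusions}\label{sec:concl}

The condition $\Sigma\oplus\Sigma\oplus\Sigma\subset\Sigma$ is imposed so that
the cubic preserves $V_\Sigma$. On a finite grid it forces every odd map to
preserve $V_\Sigma$, including rounding to nearest. The only operations of an
isotypic scheme that couple different channels are channel products and orbit
evaluation, and this one condition takes care of both. For standard schemes,
the breakdown time is governed by the linear response to rounding errors. The
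further results of~\cite{LL} on nonzero asymmetries and on canonical-frame
initialization are separate statements and are not reproved here.

\appendix
\section{Proof of Theorem~\ref{thm:breakdown}}\label{app:breakdown}

Each channel projection in~\eqref{eq:channels} has norm at most one, and there
are $2^d$ channels. Hence $2^{-d}\|e_n\|\le D(u_n)\le\|e_n\|$. Let
$\Psi_{n,m}=J_{n-1}^\perp\cdots J_m^\perp$, with $\Psi_{n,n}$ the identity,
and define
\[
 \ell_n=\sum_{m<n}\Psi_{n,m+1}r_m,\qquad
 a_n=K_1\umach\mu^n,\qquad
 \theta_n=KC_q\big(C_wn^2\umach+a_n/\gamma_\tau\big).
\]
Since $\sum_{m<n}\mu^m\le\mu^n/\gamma_\tau$, we have $\|\ell_n\|\le a_n/2$. We
claim that
\begin{equation}\label{eq:one}
 \theta_n\le\tfrac12\quad\Longrightarrow\quad
 \|e_n-\ell_n\|\le\theta_na_n,\quad\text{and so}\quad\|e_n\|\le a_n .
\end{equation}
For $n=0$ this holds because $e_0=\ell_0=0$. As $\theta_n$ increases with $n$,
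we may assume inductively that $\|e_m\|\le a_m$ for $m<n$. Then
\eqref{eq:rec} and $\mu^{n-m-1}a_m\le a_n$ give
\[
 \|e_n-\ell_n\|=\Big\|\sum_{m<n}\Psi_{n,m+1}q_m\Big\|
 \le KC_q\,a_n\sum_{m<n}(C_wm\umach+a_m)\le\theta_na_n ,
\]
which proves~\eqref{eq:one}. We apply it only for $n=O(\log(1/\umach))$, where
$n^2\umach=o(1)$ uniformly as $\umach\to0$.

\paragraph{Part (i)}
In the stated range $a_n\le\eta$, so $\theta_n\le\frac14+o(1)$. For small
$\umach$, \eqref{eq:one} gives $D(u_n)\le\|e_n\|\le a_n\le\eta$.

\paragraph{Part (ii)}
Put $c=c_0/\|P_\mu\|$. Because $P_\mu\Psi_{n,m+1}=\mu^{n-m-1}P_\mu$, the
hypothesis~\eqref{eq:seed} yields $\|\ell_n\|\ge c\umach\mu^n$ for $n\ge n_0$.
Choose the integer $n$ with
\[
 2^{d+1}\eta<c\umach\mu^n\le2^{d+1}\mu\eta .
\]
It satisfies the stated bound on $n\tau$, and $n\ge n_0$ for small $\umach$.
Also $a_n\le2^{d+1}\mu K_1\eta/c$. Taking first $\eta$ and then $\umach$ small
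therefore makes $\theta_n\le\min\{\frac12,\,c/(2K_1)\}$. By~\eqref{eq:one},
\[
 D(u_n)\ge2^{-d}\big(\|\ell_n\|-\theta_na_n\big)
 \ge2^{-d-1}c\umach\mu^n>\eta .
\]
The formula for $T_\ast$ follows from (i) and (ii). \qed

\begin{thebibliography}{9}
\bibitem{LQTY1} D.~Li, C.~Quan, T.~Tang, W.~Yang, On symmetry breaking of
Allen--Cahn, arXiv:2106.06808 (2021).
\bibitem{LQTY2} D.~Li, C.~Quan, T.~Tang, W.~Yang, Sharp convergence to steady
states of Allen--Cahn, arXiv:2106.08534 (2021).
\bibitem{LL} M.~Li, Z.~Liu, Exact long-time symmetry preservation in
phase-field simulations: isotypic spectral schemes that are equivariant in
floating-point arithmetic, arXiv:2611.38449 (2026).
\bibitem{NSS} E.~Nijholt, N.~Sieben, J.~W.~Swift, Invariant synchrony and
anti-synchrony subspaces of weighted networks, arXiv:2206.00094 (2022).
\bibitem{Kaup} W.~Kaup, A Riemann mapping theorem for bounded symmetric
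domains in complex Banach spaces, Math. Z. 183 (1983) 503--529.
\bibitem{MOR} D.~K.~Maslen, M.~E.~Orrison, D.~N.~Rockmore, Computing isotypic
projections with the Lanczos iteration, SIAM J. Matrix Anal. Appl. 25 (2004)
784--803.
\bibitem{FAA} N.~Fleischmann, S.~Adami, N.~A.~Adams, Numerical
symmetry-preserving techniques for low-dissipation shock-capturing schemes,
Comput. Fluids 189 (2019) 94--107.
\bibitem{WTX} H.~Wakimura, S.~Takagi, F.~Xiao, Symmetry-preserving enforcement
of low-dissipation method based on boundary variation diminishing principle,
arXiv:2106.01872 (2021).
\bibitem{GS} Y.~Guo, W.~A.~Strauss, Instability of periodic BGK equilibria,
Comm. Pure Appl. Math. 48 (1995) 861--894.
\end{thebibliography}
\end{document}
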